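# Target Propagation in the Infinite Width: Global Convergence, a Depth Threshold and a Linear Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Target propagation (TP) replaces the backward pass by feedback networks trained to reconstruct activations. Its maximal update parameterization (μP) was recently derived from a single update and found to have no kernel regime, which leaves open whether training converges and what it learns. We study both questions for difference TP with linear feedback, in wide nonlinear networks of any fixed depth on high-dimensional data. We prove that the training loss tends to zero exponentially under conditions that cover training all layers and training a single deep layer. The kernels can change by an arbitrarily large factor, while the output feedback stays asymptotically orthogonal to the readout. We also establish two limits. For orthonormal inputs, credit assignment through frozen layers stalls exactly when the initial output reaches a threshold that decays exponentially with depth. Furthermore, from $O(d)$ spherical samples in dimension $d$, TP generalizes no better than the best linear predictor.

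## 1 Introduction

Target propagation (Bengio, 2014; Lee et al., 2015) trains a deep network without transporting its weights. Each layer receives a target from a feedback network and descends a local loss. The method works on small benchmarks but falls behind backpropagation (BP) on harder ones (Bartunov et al., 2018). Its theory mostly assumes that the feedback inverts the forward map or reproduces a classical optimizer.

Ishikawa et al. (2025) removed these assumptions by going to infinite width. They derived μP for TP with linear feedback and showed that TP, unlike BP, moves its features under the standard initialization of the readout. Their analysis covers one update, and they left later steps and convergence open. Their result also removes the usual route to a convergence proof, because there is no constant kernel to linearize around. Nor is TP a gradient method.

In this work, we analyze the whole training trajectory of their model. Our contributions are the following:

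- We prove global exponential convergence in deep, nonlinear, non-invertible networks of polynomial width (Theorem 4.1). To do so, we identify a linear model that TP follows for any fixed number of steps (Theorem 4.2), and show that its stability controls the network for all time (Theorem 4.3).
- We solve credit assignment through $k$ frozen nonlinear layers for orthonormal inputs. It succeeds if and only if the initial output scale is below $2m^{k/2}/(1-m^k)$, where $m<1$ depends only on the activation (Theorem 5.1).
- We show that the test loss of TP with $O(d)$ samples is at least that of the best linear predictor (Theorem 5.2). Thus the absence of a kernel regime does not remove the statistical limitation of kernels.

## 2 Related Work

**Target propagation:** Lee et al. (2015) bounded the angle between the TP update and the gradient when the feedback is an exact inverse. Meulemans et al. (2020) related TP on invertible networks to the Gauss–Newton method, and proved global convergence for linear networks given ideal Gauss–Newton targets. Roulet & Harchaoui (2021) and Castiglione et al. (2026) examine such correspondences further. Ernoult et al. (2022) change the feedback loss so that TP reproduces BP. For feedback alignment, Song et al. (2021) proved convergence in wide two-layer networks. We know of no earlier global convergence theorem for TP with reconstruction-trained feedback in non-invertible nonlinear networks.

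**Infinite width and Gaussian equivalence:** μP is due to Yang & Hu (2021). Bordelon & Pehlevan (2023) derived mean-field dynamics for feedback alignment and Hebbian rules. Splitting an activation into a linear part and a noise-like remainder is the idea behind kernel linearization and Gaussian equivalence (El Karoui, 2010; Fan & Wang, 2020; Hu & Lu, 2023). Ba et al. (2022) and Wang et al. (2024) extended it to finitely many gradient steps on two-layer networks, and the former obtained a linear barrier for small steps. Recent preprints treat random-feature trajectories (arXiv:2612.38108) and recurrent networks on fixed data (arXiv:2612.24853). We use the same splitting, together with Gaussian conditioning in the style of Bolthausen (2014). In our setting the remainder is itself trained, the update is not a gradient, and the time horizon is infinite.

## 3 Preliminaries

We consider an $L$-layer network with hidden width $M$, inputs $h_0=X\in\mathbb R^{d\times N}$ and a scalar output:
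$$u_l=W_lh_{l-1},\qquad h_l=\phi(u_l)\quad(1\le l<L),\qquad f=ah_{L-1},\qquad a=W_L/\sqrt N .$$
The row vector $y$ holds the labels divided by $\sqrt N$. With $r=y-f$, the mean squared error is $|r|^2$, where $|\cdot|$ is the Euclidean norm.

For $z\in\mathbb R^M$, put $\|z\|_p=(M^{-1}\sum_i|z_i|^p)^{1/p}$. Operator norms $\|A\|$ and adjoints $A^*$ use $\|\cdot\|_2$ on $\mathbb R^M$ and $|\cdot|$ elsewhere. Thus $X^*=X^\top$, and $h_l^*=h_l^\top/M$ for $l\ge1$. The kernels are $K_l=h_l^*h_l$. A second subscript denotes the training step.

### 3.1 Target propagation under μP

We use the model of Ishikawa et al. (2025, Theorem 5.1 and Appendix C.1). At every step, the linear feedback weights minimize the reconstruction loss with ridges $\lambda_l\ge0$:
$$Q_l=h_{l-1}(K_l+\lambda_lI)^{-1}h_l^*\quad(1<l<L),\qquad Q_L=\frac{h_{L-1}f^\top}{|f|^2+\lambda_L}.$$
Difference TP displaces the target of layer $l$ by $Q_{l+1}\cdots Q_Lr=b_lr$, where
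$$b_l=h_lc_l,\qquad c_l=R_{l+1}\cdots R_{L-1}\frac{f^\top}{|f|^2+\lambda_L},\qquad R_j=(K_j+\lambda_jI)^{-1}K_j. \tag{1}$$
All layers then take one step on their local losses:
$$W_l\leftarrow W_l+\eta_l\big(\phi'(u_l)\circ b_lr\big)h_{l-1}^*,\qquad a\leftarrow a+\eta_L\,rh_{L-1}^*. \tag{2}$$
Here $\circ$ is the entrywise product. The initial weights are independent centered Gaussians, with variance $1$ in $W_1$, $1/M$ in the other hidden layers, and $\sigma^2/M$ in $W_L$. This initialization and the factor $1/M$ in $h^*$ constitute the μP of TP.

### 3.2 Assumptions

**Assumption 3.1 (Activation).** The function $\phi$ is odd and not linear, and its first three derivatives are bounded. For $Z\sim\mathcal N(0,1)$, we have $\mathbb E\phi(Z)^2=1$ and $\nu:=\mathbb E\phi'(Z)>0$.

The normalized tanh is an example. We put
$$m=\nu^2\in(0,1),\qquad \chi=\operatorname{Var}\phi'(Z),\qquad \psi(u)=\phi(u)-\nu u .$$
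The Poincaré inequality gives $\chi\ge1-m$.

We allow up to $N$ held-out inputs $X'$, which are evaluated but never trained on. Let $\bar X=[X,X']$ have $\bar N$ columns, and let $\bar K=\bar X^\top\bar X$. Let $\Pi$ be the projection on the training positions, and extend $y$ by zeros.

**Assumption 3.2 (Data).** The inputs have unit norm, $d=O(N)$, and $\|\bar K\|\le\Lambda$. As $N\to\infty$, the largest off-diagonal entry of $\bar K$ in absolute value tends to $0$, and $|y|\to1$. Moreover, $|yA|_\infty\to0$ for every fixed product $A$ of factors $\bar K$ and $\Pi$.

The last condition says that no single sample dominates. The assumption holds in probability for i.i.d. spherical inputs with $N\asymp d$ and arbitrary bounded labels of unit second moment (Appendix E).

Throughout, $L,\phi,\sigma,\eta_l,\lambda_l$ are fixed and $N\to\infty$. The width is any $M\ge N^{C_0}$, where $C_0$ is an absolute constant. "With high probability" means with probability tending to one.

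## 4 Global convergence of target propagation

### 4.1 Convergence from random initialization

**Theorem 4.1 (Global convergence).** *Let $\lambda_l=0$ for $l<L$, and let $\eta_l=\eta\pi_l$ for a probability vector $\pi$. Suppose that one of the following holds.*

1. *(Last two layers.) $\pi$ is supported on $\{L-1,L\}$, and $0<\sigma\le\sigma_0$.*
2. *(One deep layer.) $\pi$ is supported on any one hidden layer, and $0<\sigma\le\sigma_0$.*
3. *(All layers, weak nonlinearity.) $\pi$ is arbitrary, $K_0\succeq I/\Lambda$, $0<\sigma\le\sigma_0$, and $\chi\le\varepsilon$.*
4. *(All layers, any nonlinearity.) $\pi_L>0$, $\lambda_L>0$, $\sigma\le\varepsilon$, and $\min_{\rho\in\mathbb R}|yK_0-\rho y|\le\varepsilon$.*

*Then, for every sufficiently small $\eta>0$, there are $C,c>0$ independent of $N$ and $M$ such that, with high probability,*
$$|y-f_t|\le Ce^{-ct}\qquad\text{for all }t\ge0 .$$
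*The conclusion persists under small perturbations of $\pi$.*

*Here $\sigma_0>0$ depends only on $L,\Lambda$ and, in cases 1 and 2, on $\phi$. The constant $\varepsilon>0$ depends only on $L,\Lambda,\pi,\lambda_L$, and on $\sigma$ in case 3 or $\phi$ in case 4.*

Case 1 covers networks with one hidden layer at every ratio of learning rates. In case 2 the readout is frozen, so all progress comes from propagated targets. This is the test of credit assignment used in the Frozen-MNIST experiment of Meulemans et al. (2020). Case 4 covers arbitrary labels on spherical inputs when $N/d$ is a small constant.

### 4.2 Analysis with a linear model

Put $\mathcal H_0=\mathbb R^d$ and $\mathcal H_l=\mathcal H_{l-1}\oplus\mathbb R^{\bar N}$. The *linear model* has a square matrix $U_l$ on each $\mathcal H_l$ and a readout $\tilde a$:
$$\tilde h_0=\bar X,\qquad z_l=\begin{pmatrix}\tilde h_{l-1}\\ I\end{pmatrix},\qquad \tilde h_l=U_lz_l,\qquad \tilde f=\tilde a\tilde h_{L-1}.$$
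The left block $V_l$ of $U_l$ is an ordinary weight matrix. The right block gives every sample its own bias. Initially $U_l=\operatorname{diag}(\nu I,\sqrt{1-m}\,I)$, and $\tilde a$ has independent $\mathcal N(0,\sigma^2/N)$ entries. With $\tilde r$ and $\tilde b_l$ computed from the training columns as in (1), the update is
$$U_l\leftarrow U_l+\eta_l\,\tilde b_l\tilde r\,z_l^\top\operatorname{diag}(mI,\chi I),\qquad \tilde a\leftarrow\tilde a+\eta_L\tilde r\tilde h_{L-1}^\top. \tag{3}$$

A state is *$\kappa$-nondegenerate* if, on the training set, $|\tilde f|^2+\lambda_L\ge\kappa$ and $\tilde K_l+\lambda_lI\succeq\kappa I$ for $1<l<L$. This is automatic for positive ridges.

**Theorem 4.2 (Finitely many steps).** *Fix $T$ and $\kappa>0$. Suppose that, with high probability, the linear model is $\kappa$-nondegenerate at all $t<T$. Then the two initializations can be coupled so that*
$$\max_{t\le T}\Big(|f_t-\tilde f_t|+\max_l\|K_{l,t}-\tilde K_{l,t}\|\Big)\to0 \tag{4}$$
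*in probability, including on the held-out inputs.*

To first order in the learning rates, one step changes $\tilde f$ by $\tilde r\tilde\Theta$, where
$$\tilde\Theta=\sum_{l<L}\eta_l\,\omega_lA_l+\eta_L\tilde K_{L-1},\qquad A_l=m\tilde K_{l-1}+\chi I,\qquad \omega_l=\tilde aV_{L-1}\cdots V_{l+1}\tilde b_l. \tag{5}$$
Each $A_l$ is positive definite. Whether layer $l$ helps or harms is therefore decided by the single scalar $\omega_l$.

We call the linear model *regular* if there are constants $\kappa,C>0$ such that, with high probability and for all $t$, it is $\kappa$-nondegenerate and
$$\|U_{l,t}\|,\ |\tilde a_t|\le C,\qquad \kappa I\preceq\tilde\Theta_t\preceq I\ \text{ on the training set},\qquad |\tilde r_t|\le Ce^{-\kappa t}.$$

**Theorem 4.3 (All steps).** *If the linear model is regular, then with high probability $|r_t|\le2Ce^{-\kappa t/2}$ for all $t$. Moreover, (4) holds with the supremum over all $t\ge0$.*

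*Rough sketch of the proofs.* TP never applies the transpose of an initial weight matrix. After $t$ steps it has therefore seen the readout on only $O(Nt)$ directions. On those directions $a_0$ has norm $O(\sqrt t)$, although its full norm is about $\sigma\sqrt{M/N}$. Consequently, it suffices to approximate the activations in operator norm, which is possible when the residual is spread over many samples (Appendix B).

Late in training, the residual may concentrate on a few samples, and this approximation fails. We show that its error is still invisible to the readout, uniformly over all residuals. This gives a contraction for all later steps (Appendix C). Appendix D verifies regularity in the four cases of Theorem 4.1.

### 4.3 Feature learning without alignment

Theorem 4.1 is not a constant-kernel result. Suppose that $\pi_L=0$ in one of cases 1–3. The training columns of $\tilde h_{L-1}$ stay in a fixed subspace of dimension at most $LN$, on which $|\tilde a_0|^2\le L\sigma^2+o(1)$. Since $\tilde a_0\tilde h_{L-1,t}y^\top\to|y|^2$, Cauchy–Schwarz and Theorem 4.3 give
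$$\liminf_{t\to\infty}\ yK_{L-1,t}\,y^\top\ \ge\ \frac1{L\sigma^2}-o(1).$$
The initial value is at most $\Lambda+o(1)$. The change is collective: the representation of each single sample moves by $o(1)$ as $N\to\infty$.

The convergence does not come from weight alignment either. For $\sigma>0$ and fixed $t$, the bound on the readout in the sketch above shows that the cosine between $Q_L$ and $W_L^\top$ is $O(\sqrt{N/M})$.

## 5 Limits of target propagation

### 5.1 A depth threshold for credit assignment

Some condition on the initialization is necessary in Theorem 4.1. For orthonormal inputs we can determine it exactly.

**Theorem 5.1 (Depth threshold).** *Let $K_0=I$, $\sigma>0$, and $\lambda_j=0$ for $j<L$. Train only one layer $l\le L-2$, with a sufficiently small learning rate. Put*
$$\gamma=m^{L-1-l},\qquad \sigma_c=\frac{2\sqrt\gamma}{1-\gamma}.$$
*If $\sigma<\sigma_c$, then with high probability the training loss tends to zero exponentially. If $\sigma\ge\sigma_c$, then*
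$$\lim_{t\to\infty}\ \lim_{N\to\infty}|r_t|^2=(1+\sigma^2)(1-s_-)^2>0 .$$
*The inner limit is in probability, and $s_-\in(\gamma,1)$ is the smaller root of $p(s)=\sigma^2(1-s)(\gamma-s)+s^2$.*

*Rough sketch of the proof.* A fraction $1-\gamma$ of the initial output variance comes from the nonlinear remainders above layer $l$. The feedback regresses $h_l$ on the entire output, including this part. At $s_-$, the resulting target has no effect on the output, that is, $\omega_l=0$. The proof is in Appendix D.4.

Since $m<1$ for every activation in Assumption 3.1, no choice of gain removes the exponential decay of $\sigma_c$.

### 5.2 The linear barrier

**Theorem 5.2 (Linear barrier).** *Draw $N$ training pairs and $N$ test pairs independently from the law of $(x,Y)$. Suppose that $x$ is uniform on the unit sphere, $|Y|\le C$, $\mathbb EY^2=1$, and $N/d$ has a limit in $(0,\infty)$. If the ridges are positive, then for any learning rates and any fixed $t$, the mean squared test error satisfies*
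$$\mathcal L_{\rm test}(t)\ \ge\ \min_{w\in\mathbb R^d}\mathbb E(Y-w\cdot x)^2+\sigma^2(1-m^{L-1})-o(1)$$
*with high probability. Whenever the linear model is regular, and in particular under Theorem 4.1, the bound holds simultaneously for all $t\ge0$.*

*Rough sketch of the proof.* The linear model fits the nonlinear part of the labels through the biases of the training samples. The biases of test samples are never updated, and contribute only noise. The proof is in Appendix E.

Under Theorem 4.1, TP thus interpolates the data and changes its kernels, yet it remains bound by the best linear predictor. Gradient-based feature learning need not be. For certain single-index targets with Gaussian inputs, Ba et al. (2022) show that one gradient step at the μP scale, followed by ridge regression, beats the best linear predictor with $N\asymp d$.

## 6 Conclusion

We described the training of deep nonlinear networks by TP under μP, from initialization to convergence. Reconstruction alone can assign credit well enough to reach zero loss, without invertibility or weight alignment. The same analysis shows how depth can stall learning, and that the learned features do not overcome the linear barrier at proportional sample sizes.

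**Limitation and future direction.** We do not prove convergence when the data, the activation and the learning-rate ratios are all arbitrary at once. Theorem 4.3 gives a sufficient condition for it in terms of the explicit system (3). The stall in Theorem 5.1 is proved only for horizons that do not grow with $N$. As in the theory of Ishikawa et al. (2025), the feedback is linear, exactly fitted and noiseless. Nonlinear feedback, injected noise, $N\gg d$, and hyperparameters rescaled with $N$ are not covered, and are natural places to look for a way past the barrier.

# Appendices

Bounds written with $C$, $O(1)$ or $o(1)$ are deterministic and hold with high probability. Matrix errors are in operator norm unless stated otherwise. Matrices include the held-out columns, while $r$ and $c_l$ are computed on the training set and extended by zeros. If (1) is undefined we set $c_l=0$, which does not occur on the events we use. We do not distinguish rows from columns in entrywise products of vectors.

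For a matrix $A$ with $M$ rows and columns $A_x$, let $[A]_p$ be the $\|\cdot\|_p$ norm of its vector of Euclidean row norms. Then $\|A\|\le[A]_2$. For $p\ge2$ we have $[A]_p^2\le\sum_x\|A_x\|_p^2$, with equality at $p=2$. We also use the standard bound $\|W_{l,0}\|=O(1)$ for $l<L$.

## A Gaussian estimates

### A.1 Adaptive queries

TP accesses an initial matrix only by multiplying it with vectors, which we call *queries*. Condition on the initial weights of the other layers. Then each query is a function of the earlier answers.

Orthonormalize the queries in order, inserting a new direction whenever one is dependent, until the space is exhausted. By rotation invariance and induction, the answers are independent standard Gaussian vectors, or $\mathcal N(0,\sigma^2/N)$ scalars in the case of $a_0$. Given these answers, the matrix on the orthogonal complement keeps its original law. In particular, for $z$ in the span of $n$ queries,
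$$W_{l,0}z=Gw,\qquad |w|=\|z\|_2, \tag{S.1}$$
where $w$ is the coordinate vector of $z$ and $G$ is an $M\times n$ standard Gaussian matrix. For $l=1$ we take $G=W_{1,0}$ and $w=z$.

**Lemma A.1.** *Let $n\ge N$. Each statement holds with probability at least $1-Ce^{-n}$.*

*(a) For $1<l<L$ and all $z$ in the span of the first $n$ queries, $\|W_{l,0}z\|_4\le C(1+\sqrt n\,M^{-1/4})\|z\|_2$.*

*(b) Let $z(k,v)\in\mathbb R^M$ be bilinear in $k,v\in\mathbb R^{\bar N}$, or linear in $v$ alone. Suppose that it is determined by the hidden initial weights and the first $n$ answers of $a_0$. Then, with suprema over unit vectors,*
$$\sup|a_0z|\le C\sqrt{n/N}\,\sup\|z\|_2 .$$

*Proof.* (a) For a unit $w$, the variable $\|Gw\|_4$ has mean at most $3^{1/4}$ and is $M^{-1/4}$-Lipschitz in $Gw$. Apply Gaussian concentration on a $1/2$-net of size $5^n$.

(b) The revealed part of $a_0$ has norm at most $C\sqrt{n/N}$ by a chi-squared tail bound. For fixed $k,v$, the other part contributes a conditionally Gaussian variable of variance at most $\sigma^2\|z\|_2^2/N$. Take a union bound over two $1/4$-nets of size $9^{\bar N}$. ∎

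### A.2 Averages over neurons

Let $g$ be a standard Gaussian row in $\mathbb R^n$ and let $u=g\alpha$. Suppose that $\alpha$ has $\bar N$ unit columns, $\|\alpha\|\le R$, and $|\alpha_x\cdot\alpha_{x'}|\le\delta\le1$ for $x\ne x'$.

Let the vectors $k$, $v$, $w=(w_0,w_1)$, $z=(z_0,z_1)$, the operator norm of $K$, and the Frobenius norm of $\beta\in\mathbb R^{n\times\bar N}$ all be bounded by $R$. Define
$$F_w=g\cdot w_0+\psi(u)\cdot w_1,\qquad q=(\psi'(u)\circ k)K(\psi'(u)\circ v)-\chi\sum_xk_xK_{xx}v_x .$$

**Lemma A.2.** *With Gaussian $L^p$ norms and $C=C(R,\phi)$:*

- *(a) $\mathbb Eg^\top g=I$, $\ \mathbb Eg^\top\psi(u)=0$, and $\|\mathbb E\psi(u)^\top\psi(u)-(1-m)I\|\le C\delta$.*
- *(b) $\|g\cdot w_0\|_8\le C|w_0|$ and $\|\phi(u)\cdot v\|_8+\|\psi'(u)\cdot v\|_8\le C|v|$.*
- *(c) $\|(\psi'(u)\circ g\beta)\cdot v\|_2^2\le C\sum_xv_x^2|\beta_x|^2$.*
- *(d) $\|q\|_4\le C(\delta+|k|_\infty)$.*
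- *(e) $|\mathbb E[F_w\,(\psi'(u)\circ g\beta)\cdot v]|\le C\max_{x,x'}|\alpha_x\cdot\beta_{x'}|$.*
- *(f) If $|\alpha^\top z_0|_\infty+|z_1|_\infty\le\delta$, then $|\mathbb E[F_wF_zQ]|\le C\sqrt\delta$ for $Q=q$ and for $Q=\psi'(u)\cdot(k\circ v)$.*

*Now let $n\le N^3$, and replace expectations by averages over the rows of $G$. With high probability, all the statements hold simultaneously for all parameters, with an additive error $N^{-2}$ (none in (b)). For this it suffices that the column norms of $\alpha$ are within $M^{-1/4}$ of $1$.*

*Proof.* We use the Gaussian Poincaré inequality $\|H-\mathbb EH\|_p\le C_p\||\nabla H|\|_p$ (Pisier, 1986). Put $\Sigma=\alpha^\top\alpha$ and $\Gamma=\operatorname{Cov}\psi'(u)$. The Hermite expansions of $\psi$ and $\psi'$ start at degrees at least three and two. Mehler's formula therefore gives
$$|\mathbb E\psi(u_x)\psi(u_{x'})|\le|\Sigma_{xx'}|^3,\qquad |\Gamma_{xx'}|\le\chi\Sigma_{xx'}^2 .$$

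(a) The second identity is integration by parts. The off-diagonal absolute row sums of $\mathbb E\psi^\top\psi$ are at most $\delta R^4$.

(b) For any centered Lipschitz function $F$, the variable $F(u)\cdot v$ is centered and its gradient is at most $C|v|$. We use this general form below.

(c) The mean is zero because $\psi'$ is even. The gradient is $\alpha(v\circ\psi''\circ g\beta)+\beta(v\circ\psi')$. The first term has the stated mean square directly. For the second, apply (b) to each row of $\beta$.

(d) The off-diagonal absolute row and column sums of $K\circ\Gamma$ are at most $\chi\delta R^3$, so $|\mathbb Eq|\le C\delta$. The gradient in $u$ is
$$\psi''\circ k\circ K(\psi'\circ v)+\psi''\circ v\circ\big((\psi'\circ k)K\big). \tag{S.2}$$
The first term has norm at most $C|k|_\infty$. By (b), each entry of $(\psi'\circ k)K$ has $L^4$ norm at most $C|k|_\infty$. Minkowski's inequality then bounds the second term.

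(e) Integration by parts turns the expectation into
$$\mathbb E\Big[F_w\sum_xv_x(\alpha_x\cdot\beta_x)\psi''(u_x)\Big]+\sum_{x,x'}v_xw_{1,x'}(\beta_x\cdot\alpha_{x'})\Gamma_{xx'} .$$
Use Cauchy–Schwarz and (b) for the first term. For the second, use the bounded absolute row sums of $\Gamma$.

(f) At a cost of $C\delta$, we may center $Q$. Both choices satisfy $\sum_x|\partial Q/\partial u_x|\le C$, by Cauchy–Schwarz and (S.2). Hence $\|Q\|_2\le C$.

Let $\zeta(s)=\int_0^1\mathbb E\psi'(\theta s+\sqrt{1-\theta^2}Z)\,d\theta$. This function is centered, bounded and Lipschitz. It solves Stein's equation $s\zeta-\zeta'=\psi$, as one checks on Hermite polynomials. With $\vartheta=z_0+\alpha(\zeta(u)\circ z_1)$, integration by parts gives
$$\mathbb E[F_zF_wQ]=\mathbb E[F_w\,\vartheta\cdot\nabla Q]+\mathbb E[Q\,\vartheta\cdot\nabla F_w].$$
Put $S=|\alpha^\top\vartheta|_\infty$. By (b),
$$\mathbb ES^4\le C\delta^4+C\sum_x|\Sigma_x\circ z_1|^4\le C\delta^2 .$$
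Since $|\vartheta\cdot\nabla Q|\le CS$, the first expectation is $O(\sqrt\delta)$. The gradient of $\vartheta\cdot\nabla F_w$ in $u$ is $\zeta'\circ z_1\circ\alpha^\top\nabla F_w+\psi''\circ w_1\circ\alpha^\top\vartheta$, which has norm at most $C(\delta+S)$. The variance of $\vartheta\cdot\nabla F_w$ is therefore $O(\delta)$. As $Q$ is centered, the second expectation is also $O(\sqrt\delta)$.

*Finite width.* After raising norms to their powers, each statement concerns averages of functions $H(g,\theta)$. The parameter $\theta$ ranges over a ball of dimension and radius $O(N^{c})$. Both $|H|$ and its Lipschitz constant in $\theta$ are $O(N^{c}(1+|g|)^{c})$, with $c$ absolute.

Symmetrization and Dudley's inequality (Vershynin, 2018, Chapter 8) bound the expected uniform deviation by $O(N^{c'}M^{-1/2})$, with $c'$ absolute. Normalizing the columns of $\alpha$ costs $O(N^{c'}M^{-1/4})$. Take $C_0$ large and apply Markov's inequality. In (b), homogeneity absorbs the error. ∎

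Because the lemma is uniform, its parameters may depend on $G$.

## B Proof of Theorem 4.2

### B.1 The coupling

Define $J_l:\mathcal H_l\to\mathbb R^M$, starting from $J_0=I$, by
$$J_l=\big[\,W_{l,0}J_{l-1},\ \ \psi(u_{l,0})/\sqrt{1-m}\,\big].$$
Then $h_{l,0}=J_l\tilde h_{l,0}$ exactly. We query the columns of $J_{l-1}$ first, and write $u_{l,0}=G\alpha$ with $\alpha^\top\alpha=K_{l-1,0}$.

Chebyshev's inequality, applied layer by layer, shows that all diagonal entries of $K_{l,0}$ are $1+O(M^{-1/3})$. Also $\tilde K_{l,0}=m^l\bar K+(1-m^l)I$. If $J_{l-1}^*J_{l-1}=I+o(1)$, then Lemma A.2 applies in layer $l$ with $\delta=o(1)$, and part (a) gives $J_l^*J_l=I+o(1)$. By induction this holds in every layer.

Choose an exact isometry $\hat J=J_{L-1}+o(1)$ as a function of the hidden initial weights, and set $\tilde a_0=a_0\hat J$. This vector has the required law and is independent of the hidden initial weights. The columns of $\hat J$ are the first queries to $a_0$.

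### B.2 Spread vectors

Call $v\in\mathbb R^{\bar N}$ *spread* if $|v|=O(1)$ and $|Av|_\infty=o(1)$ for every fixed product $A$ of $\bar K$ and $\Pi$, including the empty product. Call a bounded vector $(w_0,\dots,w_l)\in\mathcal H_l$ spread if $\bar X^\top w_0,w_1,\dots,w_l$ are spread. The vector $y$ is spread by assumption, and $\tilde a_0$ is spread by a Gaussian tail bound.

Consider the bounded matrices that, together with their transposes, preserve spread vectors. This class contains $\bar X$, $\Pi$, the block inclusions, and outer products of spread vectors. It is closed under sums and products. By polynomial approximation, it is also closed under inverses of uniformly positive definite matrices.

Induction in (3) shows that $U_{l,t}$ and $\tilde h_{l,t}$ belong to this class, and that $\tilde r_t$ and $\tilde b_{l,t}$ are spread. Moreover, $\tilde h_{l,t}-\tilde h_{l,0}$ is a sum of boundedly many outer products of spread vectors. Its columns are therefore uniformly $o(1)$.

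### B.3 The induction

We prove, by induction on $t$ and then on $l$, that
$$[u_{l,t}-u_{l,0}]_8=O(1),\qquad \|h_{l,t}-J_l\tilde h_{l,t}\|=o(1),\qquad |f_t-\tilde f_t|=o(1). \tag{S.3}$$
These imply (4). The first two claims are immediate at $t=0$.

For $s<t$, the induction hypothesis and nondegeneracy give $r_s=\tilde r_s+o(1)$, $|c_{l,s}|=O(1)$ and $b_{l,s}=J_l\tilde b_{l,s}+o(1)$. Suppress $l$, and put
$$P_s=\psi'(u_s),\qquad H_s=h_{l-1,s}^*h_{l-1,t}.$$
Let $\beta$ be the coordinates of $h_{l-1,t}-h_{l-1,0}$ in (S.1). Its Frobenius norm is $O(1)$ by the induction hypothesis. Section B.2 gives
$$|r_s|_\infty+|r_sH_s|_\infty+\max_x|\beta_x|+\max_x|(H_s)_{xx}-1|=o(1). \tag{S.4}$$
Summing (2), we obtain
$$\Delta:=u_t-u_0=G\beta+\eta_l\sum_{s<t}\Big(\nu\,b_sr_sH_s+(P_s\circ b_sr_s)H_s\Big). \tag{S.5}$$

**Size of $\Delta$.** Lemma A.2(b), Lipschitz continuity and the first claim at time $s$ give $\|h_sv\|_8+\|P_sv\|_8\le C|v|$ for all $v$. Hence $\|b_s\|_8\le C$. For $s,s'<t$ and all $k,v$, Hölder's inequality gives
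$$\|(P_{s'}\circ b_sk)v\|_4\le C|k\circ v|. \tag{S.6}$$
Row $i$ of the sum in (S.5) has norm at most $C\sum_s|b_{s,i}|$, and $[G\beta]_8\le C$. This proves the first claim.

By (S.6), we also have $\|\Delta_x\|_4\le C\varrho_x$, where
$$\varrho_x=|\beta_x|+\sum_{s<t}\big(|(r_sH_s)_x|+|r_s\circ(H_s)_x|\big).$$
Here $\sum_x\varrho_x^2=O(1)$, and $\max_x\varrho_x=o(1)$ by (S.4). Therefore
$$\sum_x\|\Delta_x\|_4^4=o(1). \tag{S.7}$$

**The nonlinear remainder.** Taylor's theorem and (S.7) give $[\psi(u_t)-\psi(u_0)-P_0\circ\Delta]_2=o(1)$. We insert the three terms of (S.5).

- The matrix $P_0\circ G\beta$ is $o(1)$ by Lemma A.2(c) and (S.4).
- The matrix $P_0\circ(b_sr_sH_s)$ is $o(1)$ by (S.6) and (S.4).
- In $P_0\circ((P_s\circ b_sr_s)H_s)$, replace $P_s$ by $P_0$. Row $i$ changes by at most $C|b_{s,i}|\,|r_s|_\infty$ times the norm of row $i$ of $u_s-u_0$, so the error is $o(1)$. Lemma A.2(d), Hölder's inequality and (S.4) identify the result as $\chi b_sr_s+o(1)$.

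By (S.6), we also have $P_s\circ b_sr_s=o(1)$. Adding $\nu\Delta$ to the change in $\psi$, we conclude that
$$h_{l,t}-h_{l,0}=\nu W_{l,0}(h_{l-1,t}-h_{l-1,0})+\eta_l\sum_{s<t}b_sr_s(mH_s+\chi I)+o(1).$$
By (3), the linear model satisfies this identity exactly, with $W_{l,0}$ replaced by the inclusion $\iota:\mathcal H_{l-1}\to\mathcal H_l$. Since $J_l\iota=W_{l,0}J_{l-1}$, the second claim follows.

**The output.** We have $f_t=a_0h_{L-1,t}+\eta_L\sum_{s<t}r_sh_{L-1,s}^*h_{L-1,t}$. Apply Lemma A.1(b) to $z(v)=(h_{L-1,t}-\hat J\tilde h_{L-1,t})v$ with $n=O(N)$. This proves the third claim, including at $t=0$. ∎

## C Proof of Theorem 4.3

### C.1 Responses

Given coefficients $(\Phi_l,\Phi_l',W_l,b_l,H_l)_{l<L}$ and a row $k$ supported on the training set, define the *response* by
$$D_0=0,\qquad Z_l=W_lD_{l-1}+\eta_l(\Phi_l'\circ b_lk)H_l,\qquad D_l=\Phi_l\circ Z_l .$$
Let $\mathcal C_t$ be the coefficients $\Phi_l=\Phi'_l=\phi'(u_{l,t})$, $W_{l,t}$, $b_{l,t}$ and $H_l=K_{l-1,t}$. Write $D^t(k)$ for their last response $D_{L-1}$. Define $\Theta_t$ by
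$$k\Theta_t=a_tD^t(k)+\eta_LkK_{L-1,t}.$$

The exact increments of $u_l$ and $h_l$ at step $t$ are also a response, with $k=r_t$. Their coefficients $\mathcal C_t'$ differ from $\mathcal C_t$ in two places: $\Phi_l$ is the average of $\phi'$ between $u_{l,t}$ and $u_{l,t+1}$, and $H_l=h_{l-1,t}^*h_{l-1,t+1}$.

Measure differences of $\Phi$ and $\Phi'$ by the $\|\cdot\|_4$ norm of their absolute row maxima. Measure differences of $b$ in $\|\cdot\|_2$, and those of $W$ and $H$ in operator norm.

**Lemma C.1.** *Suppose that two sets of coefficients differ by at most $\epsilon$, and that the entries of $\Phi,\Phi'$ and the norms of $W,H$ are bounded in both. If the first set has $\|b_l\|_4\le B$ and $[Z_l]_4\le B|k|$, then their responses differ by at most $CB\epsilon|k|$ in $[\cdot]_2$.*

*Proof.* Mark the second set by bars. Then $D-\bar D=(\Phi-\bar\Phi)\circ Z+\bar\Phi\circ(Z-\bar Z)$, and
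$$\begin{aligned}Z_l-\bar Z_l={}&(W-\bar W)D_{l-1}+\bar W(D_{l-1}-\bar D_{l-1})\\&+\eta_l\big[((\Phi'-\bar\Phi')\circ bk)H+(\bar\Phi'\circ bk)(H-\bar H)+(\bar\Phi'\circ(b-\bar b)k)\bar H\big].\end{aligned}$$
Apply Hölder's inequality and induct on $l$. ∎

### C.2 Estimates uniform in time

Let $\mathsf H(t)$ be the following statement about the network at all steps $s\le t$:

- $|r_s|\le2Ce^{-\kappa s/2}$, with the constants of regularity;
- the state is $\kappa/2$-nondegenerate;
- $\|h_{l,s}\|$ is at most twice the bound for the linear model.

We add the columns of the responses $D_{l-1}(e_j)$ of $\mathcal C_s$ to the queries of $W_{l,0}$, after the forward pass of step $s$. This gives $O(N^2)$ queries per step. The readout still receives $O(N)$ per step. We apply Lemma A.1 a bounded number of times at every $s$, and the failure probabilities sum to $o(1)$. Assume $\mathsf H(t)$. The constants below do not depend on $t$.

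By (2), the matrices $W_l$ and $a$ change by at most $C|r_s|$ in operator norm at step $s\le t$. Thus $\|W_{l,s}\|$ and $\|a_s-a_0\|$ are bounded. Induction on $l$ and Lemma A.1(b) give
$$[h_{l,s+1}-h_{l,s}]_2\le C|r_s|,\qquad |f_{s+1}-f_s|\le C\sqrt{1+s}\,|r_s|. \tag{S.8}$$

Put $B_s=\max_{l,\,s'\le s}\|b_{l,s'}\|_4$. Suppose that the columns of $D$ lie in the span of the queries up to step $s+1$. Lemma A.1(a), with $M\ge N^4$, and (2) give
$$[W_{l,s}D]_4\le C(\sqrt{1+s}+B_s)[D]_2 .$$
It follows that $[u_{l,s+1}-u_{l,s}]_4\le C(\sqrt{1+s}+B_s)|r_s|$. On the other hand, Lemma A.2(b) gives $\|b_{l,s}\|_4\le C(1+[u_{l,s}-u_{l,0}]_4)$. Since $\sum_s\sqrt{1+s}\,|r_s|$ is bounded, Grönwall's inequality yields $B_t\le C$.

Lemma C.1 therefore applies to $\mathcal C_s$ with $B=C\sqrt{1+s}$. Both $\mathcal C'_s$ (for $s\le t$) and $\mathcal C_{s+1}$ (for $s<t$) are within $C\sqrt{1+s}\,|r_s|$ of $\mathcal C_s$. Apply Lemma A.1(b) to the resulting differences of responses. We obtain
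$$\begin{aligned}|f_{s+1}-f_s-r_s\Theta_s|&\le C(1+s)^{3/2}|r_s|^2&&(s\le t),\\ \|\Theta_{s+1}-\Theta_s\|&\le C(1+s)^{3/2}|r_s|&&(s<t).\end{aligned} \tag{S.9}$$

### C.3 The response in every direction

**Lemma C.2.** *For fixed $T$, we have $\|\Theta_T-\tilde\Theta_T\|=o(1)$ on the training set.*

*Proof.* By Theorem 4.2, $\mathsf H(T)$ holds with high probability. Let $D^\circ_l(k)$ be the response with coefficients $\Phi=\Phi'=\phi'(u_{l,0})$, $\ b=J_l\tilde b_{l,T}$, $\ H=\tilde K_{l-1,T}$ and
$$W=W_{l,0}+\eta_l\nu\sum_{s<T}(J_l\tilde b_{l,s})\,\tilde r_s\tilde h_{l-1,s}^\top J_{l-1}^* .$$
By (S.3), (S.6) and (S.7), these coefficients are within $o(1)$ of $\mathcal C_T$. Lemmas C.1 and A.1(b) let us replace $D^T$ by $D^\circ_{L-1}$ in $\Theta_T$. The new response depends only on $\tilde a_0$ and the hidden initial weights.

Condition on $\tilde a_0$, and use $J_{l-1}$ and the $D_{l-1}^\circ(e_j)$ as the queries in (S.1). With $\beta$ the coordinates of $D^\circ_{l-1}$,
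$$D^\circ_l=\Phi\circ\Big(G\beta+\sum_{s<T}(J_l\tilde b_{l,s})k_s+\eta_l(\Phi\circ bk)H\Big), \tag{S.10}$$
where $k_s=\eta_l\nu\,\tilde r_s\tilde h_{l-1,s}^\top J_{l-1}^*D^\circ_{l-1}$. We have $[D_l^\circ]_2\le C|k|$, so the linear maps $k\mapsto k_s$ are bounded.

**The component in the range of $J_l$.** Define $\tilde D_0=0$ and $\tilde D_l=V_l\tilde D_{l-1}+\eta_l\tilde b_lkA_l$ at time $T$. We claim that
$$J_l^*D_l^\circ=\tilde D_l+o(1)\qquad\text{uniformly over unit }k .$$
Induct on $l$. Apply (S.10) to a unit vector $v$, and pair the result with $J_lw$ for a unit $w$. The entries of $J_lw$ have the form $F_w$ of Lemma A.2. Write $\Phi=\nu+\psi'(u_{l,0})$.

- By Lemma A.2(a), the term $\nu G\beta$ contributes $\nu\iota\tilde D_{l-1}+o(1)$.
- The matrix $\tilde D_{l-1}$ is a sum of fewer than $L$ products of a spread column and a bounded row. Hence all entries of $\alpha^\top\beta=\tilde h_{l-1,0}^\top\tilde D_{l-1}+o(1)$ are uniformly $o(1)$. By Lemma A.2(e), the term $\psi'\circ G\beta$ contributes $o(1)$.
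- Each $\tilde b_{l,s}$ is spread, so $J_l\tilde b_{l,s}$ satisfies the hypothesis on $F_z$ in Lemma A.2(f). Expanding both factors $\Phi$ and using $H_{xx}=1+o(1)$, the remaining terms contribute $\nu\sum_s\tilde b_{l,s}k_s+\eta_l\tilde b_{l,T}k(mH+\chi I)+o(1)$.

Since $V_l=\nu\iota+\eta_lm\sum_s\tilde b_{l,s}\tilde r_s\tilde h_{l-1,s}^\top$, these contributions sum to $\tilde D_l+o(1)$.

Now $a_T=\tilde a_T\hat J^*+a^\perp+o(1)$, where $a^\perp=a_0(I-\hat J\hat J^*)$. By (5), the first summand and the readout update together give $k\tilde\Theta_T+o(1)$.

**The orthogonal component.** Given $\tilde a_0$ and the hidden initial weights, the matrix $\Xi$ with rows $a^\perp D^\circ_{L-1}(e_j)$ is centered Gaussian. For such a matrix, Tropp (2015, Theorem 4.1.1) gives
$$\mathbb E\|\Xi\|\le\Big(2\log(N+\bar N)\,\max\big\{\|\mathbb E\Xi\Xi^\top\|,\|\mathbb E\Xi^\top\Xi\|\big\}\Big)^{1/2}.$$
The first variance is $O(1/N)$ because $[D^\circ_{L-1}(k)]_2\le C|k|$. The second is at most $\sigma^2S_{L-1}/N$, where
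$$S_l=\sup_{|v|=1}\sum_j\|D_l^\circ(e_j)v\|_2^2 .$$
In (S.10), the term $\nu G\beta$ contributes at most $CS_{l-1}$ to this sum. By Lemma A.2(c), the term $\psi'\circ G\beta$ contributes at most $CS_{l-1}+1$. For each other term and each neuron $i$, the value is a linear functional of $k$ with norm at most $C|(J_l\tilde b_{l,s})_i|$ for some $s\le T$. These terms contribute $O(1)$. Thus $S_l=O(1)$ and $\|\Xi\|=o(1)$. ∎

### C.4 Contraction

Choose $T$ so that $\epsilon_T=\sum_{s\ge T}(1+s)^{3/2}e^{-\kappa s/2}$ is small compared with the constants of Section C.2. By Theorem 4.2, $\mathsf H(T)$ holds with high probability, with slack in its last two conditions.

Suppose that $\mathsf H(t)$ holds for some $t\ge T$. We have $\|I-\tilde\Theta_T\|\le1-\kappa$. Lemma C.2 and (S.9) therefore give
$$|r_{t+1}|\le\big(1-\kappa+C\epsilon_T+o(1)\big)|r_t|\le(1-\kappa/2)|r_t| .$$
By (S.8), the activations and outputs have moved by at most $C\epsilon_T$ since time $T$. Hence $\mathsf H(t+1)$ holds, and the exponential bound follows by induction.

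The linear model also moves by at most $C\epsilon_T$ after time $T$. Since $T$ can be arbitrarily large, (4) holds uniformly in time. ∎

## D Dynamics of the linear model

We drop the tildes. Held-out coordinates, and directions of $\mathbb R^d$ orthogonal to the training inputs, are never updated and do not affect training. After discarding them, $|a_0|\le2\sigma\sqrt L$.

The hidden ridges vanish, so all $c_l$ equal $c=f^\top/(|f|^2+\lambda_L)$. The update (3) is the Euler scheme with step $\eta$ for
$$\dot U_l=\pi_lU_lz_l\,c\,r\,z_l^\top\operatorname{diag}(mI,\chi I),\qquad \dot a=\pi_Lrh_{L-1}^\top. \tag{S.11}$$
Along this flow, $\dot f=r\mathcal K$, where $\mathcal K$ is (5) with $\pi_l$ in place of $\eta_l$.

**Lemma D.1.** *Consider a reference flow with bounded data and initial state. Assume either that $0<m<1$, or that $m=1$, $\chi=0$ and $K_0\succeq\kappa I$. Suppose that $|f|^2+\lambda_L\ge\kappa$ and $\mathcal K\succeq\kappa I$ throughout its interval of existence. Then the discrete model is regular for every sufficiently small $\eta$, provided that its parameters, data and initial state are sufficiently close to the reference. The required smallness does not depend on $N$.*

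*Proof.* The residual decays exponentially and $|c|\le\kappa^{-1/2}$, so $\int|c||r|$ is bounded. Equation (S.11) has the form $\dot U_l=U_lB_l$ with $\|B_l\|\le C\|z_l\|^2|c||r|$. By induction on $l$, we get $U_l=U_l(0)E_l$ with $\|E_l^{\pm1}\|\le C$. Then $a$ is bounded, and the flow is global.

If $m<1$, then $U_l(0)$ is invertible and $z_l^\top z_l\succeq I$, so $K_l\succeq I/C$. If $m=1$ and $\chi=0$, the right block of $U_l$ stays zero. Then $\dot V_l=\pi_lV_lh_{l-1}crh_{l-1}^\top$ with $V_l(0)$ an isometry, and the same argument gives $K_l\succeq K_{l-1}/C$.

Consequently, there is a neighborhood of fixed radius of the reference trajectory and parameters on which the following hold. The state is nondegenerate, $\mathcal K\succeq\kappa I/2$, and $f$ has bounded second derivatives. The vector field is Lipschitz and bounded by $C|r|$. One step in this neighborhood therefore gives
$$|r_{t+1}|\le(1-\eta\kappa/2+C\eta^2)|r_t|\le(1-\eta\kappa/4)|r_t| .$$

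Choose a fixed time at which the reference residual is very small. By Grönwall's inequality, the perturbed Euler scheme stays very close to the reference up to that time. Its later motion totals at most $4C|r_t|/\kappa$, so it never leaves the neighborhood. Finally, $\eta\mathcal K\preceq I$ for small $\eta$. ∎

By Theorem 4.3, it remains to exhibit a reference flow in each case of Theorem 4.1. The lemma also gives the persistence under changes of $\pi$. We use Gaussian concentration in the forms $|f_0|=\sigma+o(1)$ and $f_0\cdot v=o(1)$ for deterministic bounded $v$.

### D.1 Cases 1 and 3

In case 1, the reference is the model itself. In case 3, it has $m=1$ and $\chi=0$, which is close to the model because $1-m\le\chi\le\varepsilon$. In both references, every trained hidden layer has the same coefficient $\omega_l=\omega$, and
$$\omega=\frac{|f|^2}{|f|^2+\lambda_L},\qquad \dot h_l=h_l\,c\,r\sum_{j\le l}\pi_jA_j .$$
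Thus $\mathcal K\succeq0$, and $|r|$ does not increase. We must keep $f$ away from zero.

Write $h_l=h_l(0)S_l$ with $S_l(0)=I$, and let $s$ be the arc length of $f$. As long as $s\le\sigma/4$ and $\|S_l^{\pm1}\|\le2$, we have $|f|\ge\sigma/2$, and all $A_j$ and $K_{L-1}$ have spectrum in $[1/C,C]$. Then $\mathcal K$ has condition number at most $C^2$, and $\dot s\ge\omega|r|\sum_{j<L}\pi_j/C$. Using $|c|=\omega/|f|$, we obtain
$$\|\dot S_l\|\le C'\dot s/\sigma,\qquad -\frac{d}{d\tau}|r|\ge\dot s/C^2 .$$
The first inequality shows that these bounds persist until $s=\epsilon_1\sigma$, with $\epsilon_1>0$ independent of $\sigma$. This length is reached because $\dot s$ is bounded below. At that time,
$$|r|\le1+\sigma^2-\epsilon_1\sigma/C^2\le|y|-\epsilon_2\sigma$$
for some $\epsilon_2>0$, if $\sigma\le\sigma_0$. Monotonicity of $|r|$ gives $|f|\ge\epsilon_2\sigma$ from then on.

Hence $\omega$ is bounded below. The input kernel of the lowest trained layer is constant, so that layer alone gives $\mathcal K\succeq\kappa I$. ∎

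### D.2 Case 2

Let $l$ be the trained layer and $\gamma=m^{L-1-l}$. Let $e$ be the part of $f$ that comes from the biases of the layers above $l$. It is constant during training, and
$$\dot f=\omega_l\,rA_l,\qquad \omega_l=\frac{(f-e)\cdot f}{|f|^2+\lambda_L}.$$
The vectors $e$ and $f_0-e$ are independent Gaussians with covariances of norm $O(1/N)$. Their squared norms are $(1-\gamma)\sigma^2+o(1)$ and $\gamma\sigma^2+o(1)$.

Since $A_l$ is constant, the flow follows the path $f(\theta)=y-(y-f_0)\exp(-\theta A_l)$ with $\dot\theta=\omega_l$. We bound $(f-e)\cdot f$ along this path.

We have $|f(\theta)|\ge(1-\exp(-\chi\theta))|y|-2\sigma$. For a large constant $C_1$, small $\sigma$ and $\theta\ge C_1\sigma$, this gives $|f|\ge4\sigma\ge2|e|$. Hence $(f-e)\cdot f\ge8\sigma^2$.

For $0\le\theta\le C_1\sigma$, we have $f=f_0+\theta yA_l+O(\sigma^2)$. Therefore
$$(f-e)\cdot f=\gamma\sigma^2+\theta^2|yA_l|^2+O(\sigma^3)+o(1)\ge\gamma\sigma^2/2$$
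when $\sigma\le\sigma_0$. The path is bounded, so $\omega_l$ and $|f|$ are bounded below. ∎

### D.3 Case 4

Let $v=y^\top/|y|$ and $P=I-vv^\top$. We first make $v$ an exact eigenvector of $K_0$. If $|Xv|\ge\sqrt\varepsilon$, replace $X$ by $X-Xv(PK_0v)^\top/|Xv|^2$. Otherwise, replace it by $XP$. Either change has norm $O(\sqrt\varepsilon)$. The reference uses these inputs and $a_0=0$.

As for the decoupled modes of Saxe et al. (2014), the flow then moves only in the subspaces spanned by $Xv$ and the copies of $v$ in the bias blocks. In particular, $f=sy$ for a scalar $s$, and $\dot s=(1-s)v^\top\mathcal Kv$.

In the basis formed by the nonzero vectors in this list, all initial entries are nonnegative. On the set where the entries are nonnegative and $s\le1$, every derivative in (S.11) is nonnegative. States with $s=1$ are equilibria. Hence this set is invariant and the entries do not decrease.

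It follows that all $\omega_l\ge0$ and $K_{L-1}\succeq K_{L-1}(0)$. Thus $\mathcal K\succeq\pi_L(1-m)I$. Since $\lambda_L>0$, Lemma D.1 applies. This completes the proof of Theorem 4.1. ∎

### D.4 Proof of Theorem 5.1

Here $A_l=(m+\chi)I$, and $f$ is affine in the only trained matrix. Hence $f_t=f_0+s_t(y-f_0)$ exactly, with $s_0=0$ and
$$s_{t+1}=s_t+\eta(m+\chi)(1-s_t)\,\omega_l(s_t).$$
By the description of $e$ in Section D.2, uniformly for bounded $s$,
$$\omega_l(s)=\frac{p(s)}{\sigma^2(1-s)^2+s^2+\lambda_L}+o(1).$$
The denominator is at least $\sigma^2/(1+\sigma^2)$. The polynomial $p$ is positive outside $(\gamma,1)$, and its discriminant is $\sigma^2\big(\sigma^2(1-\gamma)^2-4\gamma\big)$.

If $\sigma<\sigma_c$, then $\omega_l$ is bounded below by a positive constant on $[0,1]$. Lemma D.1 and Theorem 4.3 give convergence.

If $\sigma\ge\sigma_c$, the limiting update map is increasing on $[0,1]$ for small $\eta$, and its first fixed point is $s_-$. Its iterates therefore increase to $s_-$.

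It remains to check nondegeneracy. The kernels below layer $l$ equal $I$, and those above it dominate $(1-m)I$. Also $h_{l,t+1}=h_{l,t}(I+\eta c_tr_tA_l)$ with $\|\eta c_tr_tA_l\|\le1/2$. Thus Theorem 4.2 applies on every fixed horizon. The claim follows from $|y-f_0|^2\to1+\sigma^2$. ∎

## E Proof of Theorem 5.2

**The data assumption.** The bounds on $\|\bar K\|$ and its off-diagonal entries are standard for spherical inputs (Vershynin, 2018). The law of large numbers gives $|y|\to1$.

Let $A$ be a product of $\bar K$ and $\Pi$. If $A$ contains no factor $\bar K$, then $|Ay^\top|_\infty\le C/\sqrt N$. Otherwise, entry $i$ of $Ay^\top$ is either zero or $x_i\cdot w_k$, where
$$w_0=Xy^\top,\qquad w_{j+1}=S_jw_j,\qquad S_j\in\{XX^\top,\bar X\bar X^\top\}.$$
Let $w_j^{(i)}$ be the same vector with sample $i$ removed. It is bounded with high probability and independent of $x_i$. Hence $\max_i|x_i\cdot w_j^{(i)}|=O(\sqrt{\log N/d})$. Moreover,
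$$|w_0-w_0^{(i)}|\le C/\sqrt N,\qquad |w_{j+1}-w_{j+1}^{(i)}|\le\Lambda|w_j-w_j^{(i)}|+|x_i\cdot w_j^{(i)}| .$$
Induction gives $|Ay^\top|_\infty=o(1)$. Thus Assumption 3.2 holds in probability. This suffices, because we may pass to almost surely convergent subsequences and condition on the data.

**The test error.** In the linear model, the training columns vanish on all held-out bias coordinates. By (3), no weight into or out of those coordinates is ever updated. The prediction at a test input $x_i'$, on the scale of the labels, is therefore
$$\sqrt N\,w_t\cdot x_i'+\xi_i,\qquad w_t=\tilde a_tV_{L-1,t}\cdots V_{1,t}.$$
The $\xi_i$ are independent centered Gaussians with variance
$$\sigma^2(1-m)\sum_{j=0}^{L-2}m^j=\sigma^2(1-m^{L-1}).$$

The conditional law of $\tilde a_0$ does not depend on the data. The vector $w_t$ depends only on the training set and the other coordinates of $\tilde a_0$. Thus $w_t$, the $\xi_i$ and the test set are independent.

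For fixed $t$ we have $|w_t|=O(1)$, so the prediction errors have bounded fourth moments given $w_t$. By Chebyshev's inequality, the test error of the linear model is
$$\mathbb E_{x,Y}\big(Y-\sqrt N\,w_t\cdot x\big)^2+\sigma^2(1-m^{L-1})+o(1).$$
Theorem 4.2 transfers this to the network, which proves the bound for fixed $t$.

In the regular case, the outputs of the linear model move by at most $Ce^{-\kappa T}$ after time $T$. Apply the bound to the finitely many $t\le T$, let $T$ grow, and use the uniform statement of Theorem 4.3. ∎
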